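# A Short Proof of Universal Approximation for Weight-Quantized Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-bit weights make large language models cheaper to store and run, and it is natural to ask what they cost in expressive power. The main theorem of Zhang (2026) states that a narrow Transformer block is a universal approximator with ternary weights, but not with weights in $\{0,1\}$. We give a short proof that uses only uniform continuity and compactness. After a large multiple of $\|x\|_2^2$ is added, a continuous function is close to a maximum of affine functions. One ternary neuron per layer computes such a maximum by adding or subtracting one term at a time. The original argument applies bit shifts inside the network, whereas ours applies a single shift at the output. Some rescaling is unavoidable: without it, the density claim is false on every domain that contains a rational point. We also prove the shift-free claim on all other compact domains.

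## 1. Introduction

Weight quantization replaces the real parameters of a network by elements of a small alphabet. The ternary alphabet $\{0,\pm1\}$ is especially attractive, because multiplying by a weight then reduces to an addition or a subtraction. A basic theoretical test of such a format is whether it retains universal approximation.

Zhang (2026) studies this question for an attention module followed by a deep and narrow multi-layer perceptron (MLP). His argument approximates the target by polynomials. It then simulates the identity, the square, the product and the reciprocal in each module, with the help of bitwise operations. We address two questions.

1. Can the theorem be proved without simulating multiplication?
2. Which bitwise operations does it actually need?

Our first result is Theorem 1 of Zhang (2026), with explicit constants.

**Theorem 1 (Universal Approximation).** *Consider the $n$-bit Transformer blocks of Subsection 2.2, with input dimension $N$, intermediate dimension $H$, output dimension $M$, and one output shift.*

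*i) Let $n\ge2$ and $H\ge N$, and let $K\subseteq[-D,D]^N$ be compact, where $D\in\mathbb N^+$. The blocks with one head, Key dimension $N$, Value dimension $1$, and MLP width at most $N+M+D$ are dense in $\mathcal C(K,\mathbb R^M)$ in the uniform norm.*

*ii) Let $n=1$ and $f(x)=(1-|x_1|)\mathbf 1$. Every 1-bit block $\Phi$, of any size, satisfies*
$$\sup_{x\in[-1,1]^N}\|f(x)-\Phi(x)\|_\infty\ge \tfrac12 .$$

Since $N\le H$, Theorem 1 gives the Key and Value dimensions $\mathcal O(H)$ and the width $H+M+\mathcal O(\|x\|_\infty)$ of the original statement, with absolute constants. Table 1 compares the proof with earlier ones.

**Table 1.** Proofs of universal approximation for deep ReLU networks.

| Studies | Weights | Width | Main tool |
|---|---|---|---|
| Hanin (2017), $M=1$ | real | $N+2$ | universality of shallow networks |
| Hanin and Sellke (2017) | real | $N+M$ | geometric induction over growing balls |
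| Beknazaryan (2022), $M=1$ | ternary, one output shift | grows with the accuracy | approximation rates for Hölder functions |
| Zhang (2026) | ternary, internal bit operations | $H+M+\mathcal O(D)$ | polynomials and four arithmetic gadgets |
| Theorem 1 | ternary, one output shift | $N+M+D$ | one finite subcover |

A shift by $k$ bits is multiplication by $2^{-k}$. Zhang's proof uses shifts, but his displayed equations for the model do not contain them. Our second result settles the theorem under the stricter reading in which they are forbidden.

**Theorem 2 (Approximation without Shifts).** *In the setting of Theorem 1 i), the blocks without a shift are dense in $\mathcal C(K,\mathbb R^M)$ if and only if $K\cap\mathbb Q^N=\varnothing$.*

Under the stricter reading, the original density claim is therefore false in general. For example, a network with integer weights and biases has integer outputs at the origin, so it cannot approximate the constant $1/2$ there. Theorem 2 proves the claim on exactly the domains where it is true.

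Section 2 fixes the model and reviews earlier work. Section 3 explains the idea, Section 4 presents the results, and Section 5 concludes. The complete proof of Theorem 1 consists of Appendices A–C and Subsection 4.2.

## 2. Preliminaries

### 2.1 Notations

We write $[M]=\{1,\dots,M\}$ and let $\mathbf 1$ be the all-ones vector. The ReLU $\sigma(t)=\max\{t,0\}$ acts coordinatewise. For a function $g$ on $K$, put $\|g\|_K=\sup_{x\in K}\|g(x)\|_\infty$. An affine function $\ell(x)=w^\top x+b$ is *integer* if $b$ and all $w_i$ are integers. It is *dyadic* if $2^k\ell$ is integer for some $k\in\mathbb N$.

### 2.2 Weight Quantization of Transformer

The attention module maps $x\in\mathbb R^N$ to
$$z=W_{\rm x}x+\sum_{i=1}^{N_h}\Big(W_{\rm o}^{(i)}\big(W_{\rm v}^{(i)}x+b_{\rm v}^{(i)}\big)\,\sigma\Big[\big(W_{\rm k}^{(i)}x+b_{\rm k}^{(i)}\big)^{\!\top}\big(W_{\rm q}^{(i)}x+b_{\rm q}^{(i)}\big)\Big]+b_{\rm o}^{(i)}\Big)\in\mathbb R^H. \tag{1}$$
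Keys and queries have dimension $N_k$, and values have dimension $N_v$. The MLP then computes
$$h^{(0)}=z,\qquad h^{(l)}=\sigma\big(W^{(l)}h^{(l-1)}+b^{(l)}\big)\quad\text{for } l\in[L-1],$$
$$y=2^{-k}\big(W_{\rm z}z+W^{(L)}h^{(L-1)}+b^{(L)}\big)\in\mathbb R^M. \tag{2}$$
The width is the largest number of neurons in a hidden layer. The depth $L$ and the integer $k\ge0$ may depend on the target and the accuracy. A block is *without a shift* if $k=0$.

A block is *$n$-bit* if all its weights and biases lie in $\mathcal N_n$, where
$$\mathcal N_1=\{0,1\},\qquad \mathcal N_n=\{0,\pm1,\dots,\pm(n-1)\}\quad\text{for } n\ge2 .$$
Thus a ternary block is $n$-bit for every $n\ge 2$.

Three conventions come from Zhang's proof rather than from his statement:

- The domain is compact (his Subsection 4.1).
- The output layer has the identity activation (his Appendix B).
- Bit shifts are available (his Table 2, and his Appendix A, where the product is computed with a shift by two bits).

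He leaves $H$ unspecified, and we treat every $H\ge N$. Subsection 4.3 shows that none of these four conditions can be dropped.

### 2.3 Related Works

The closest construction is that of Hanin (2017). He computes a maximum of affine functions with one neuron beside the stored input, through the identity $\max\{s,\ell\}=\sigma(s-\ell)+\ell$, and he also represents functions as differences of two such maxima. We borrow both ideas. His weights are real, and he obtains the difference from a triangulation and a representation theorem for piecewise affine functions. Differences of maxima also underlie the universality of maxout networks (Goodfellow et al., 2013). Hanin and Sellke (2017) and Kidger and Lyons (2020) give other narrow constructions with real weights. Storing the input as $(\sigma(x),\sigma(-x))$ is standard; see Vardi et al. (2022).

Our approximation step is a finite version of the quadratic envelope of Moreau (1965) and Lasry and Lions (1986). Balázs (2025) uses a similar passage from paraboloids to differences of max-affine functions in regression.

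For quantized weights, Beknazaryan (2022) approximates Hölder functions by ternary and $\pm1$ networks with a power-of-two output factor. Güntürk and Li (2021) construct one-bit networks from Bernstein polynomials. Clearing denominators to obtain integer weights appears in Zhang, Naitzat and Lim (2018). The role of rational points in Theorem 2 is familiar from the theory of piecewise affine functions with integer coefficients (McNaughton, 1951), and Abbadini et al. (2022) prove a Stone–Weierstrass theorem that accounts for denominators.

Our contribution is to combine the envelope with the running maximum, and to observe that the latter can be computed with ternary weights and biases at no cost in width.

## 3. Proof Sketches

The proof starts from the decomposition
$$f(x)=\big(f(x)+\lambda\|x\|_2^2\big)-\lambda\|x\|_2^2 .$$
For large $\lambda$, a scalar function $f$ is close to the upper envelope of the narrow paraboloids $f(a)-\lambda\|x-a\|_2^2$. Adding $\lambda\|x\|_2^2$ turns every paraboloid into an affine function. Hence both terms of the decomposition are close to finite maxima of affine functions. The second term is shared by all output coordinates, so $M+1$ maxima suffice.

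After we round the coefficients and clear denominators, each affine function is a sum of unit terms. A ternary layer can add or subtract one such term. For example, if $s,u_1,u_2\ge0$, the four layers
$$s\leftarrow\sigma(s+u_1),\qquad s\leftarrow\sigma(s+u_1),\qquad s\leftarrow\sigma(s-u_2),\qquad s\leftarrow\sigma(s-1)$$
compute $\sigma(s+2u_1-u_2-1)$. The intermediate ReLUs do no harm because the additions come first.

## 4. Main Results

Subsections 4.1 and 4.2 treat the two parts of Theorem 1. Subsection 4.3 concerns its hypotheses, and Subsection 4.4 adds a short proof of Zhang's companion estimate on weight perturbations.

### 4.1 Universal Approximation

Let $K$, $D$ and $H$ be as in Theorem 1 i). The first lemma contains all of the approximation.

**Lemma 3.** *Let $g\in\mathcal C(K,\mathbb R)$ and $\epsilon>0$. For every sufficiently large $\lambda$, there is a maximum $F$ of finitely many dyadic affine functions such that*
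$$\big|F(x)-g(x)-\lambda\|x\|_2^2\big|<\epsilon\quad\text{for all }x\in K .$$

The full proof is in Appendix A. The second lemma is an exact computation.

**Lemma 4.** *Let each of $F_0,\dots,F_M$ be the maximum of $0$ and finitely many integer affine functions. Then $(F_j-F_0)_{j\in[M]}$ is computed on $K$ by a ternary block without a shift, with $N_h=N_v=1$, $N_k=N$, and width at most $N+M+D$.*

The full proof is in Appendix B. It gives width $N+M+1$ when $D\le N$, and width $2N+M+1$ for all larger $D$. Appendix C combines the two lemmas to prove Theorem 1 i).

### 4.2 Expressive Collapse of 1-Bit Blocks

*Proof of Theorem 1 ii).* Every quantity in a 1-bit block is built from the inputs and nonnegative constants by sums, products and $\sigma$. On $[0,1]^N$, it is therefore nonnegative and nondecreasing in each input. In particular, $\Phi_1(e_1)\ge\Phi_1(0)$ for $e_1=(1,0,\dots,0)$. Since $f_1(0)=1$ and $f_1(e_1)=0$, the error at one of these two points is at least $1/2$. $\square$

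**Remarks.** The obstruction is the absence of negative weights. It does not apply to the alphabet $\{-1,1\}$, which is universal on $[0,1]^N$ once an output factor is allowed (Beknazaryan, 2022).

### 4.3 Necessity of the Conventions

Theorem 2 determines when the shift is needed. Its negative half follows by tracking denominators. For its positive half, we show that on a domain without rational points the affine functions of Lemma 3 can be taken to be integer. The full proof is in Appendix D. The other three conditions are also forced.

**Proposition 5.** *Fix $n$, $H$ and upper bounds on $N_h,N_k,N_v$, and allow any width, depth and shift. Density in $\mathcal C(K,\mathbb R^M)$ fails in each of the following cases:*

*(a) $K$ is not compact.*

*(b) $H<N$ and $K=[-1,1]^N$.*

*(c) $K\neq\varnothing$, and $\sigma$ is also applied to $W^{(L)}h^{(L-1)}+b^{(L)}$ in Eq. (2).*

The full proof is in Appendix E.

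### 4.4 Expressive Degradation

**Proposition 6.** *Consider blocks with $N_h$ heads, depth $L$, width at most $N_w$ and a common shift. Let $\hat\theta$ be $n$-bit parameters, and let $\theta$ be real parameters with $\|\theta-\hat\theta\|_\infty\le\delta\le1$. Then*
$$\|\Phi_\theta(x)-\Phi_{\hat\theta}(x)\|_2\le C\,H N_h\, n^{L+3}\,\delta\quad\text{for all }x\in[-D,D]^N,$$
*where $C$ depends only on $N,M,D,N_k,N_v,N_w$ and $L$.*

Taking $\delta=\min\{1,\ \epsilon/(CHN_hn^{L+3})\}$ gives Theorem 2 of Zhang (2026). The full proof is in Appendix F.

## 5. Conclusions and Prospects

Universal approximation by narrow ternary Transformer blocks follows from one covering argument and two identities for the ReLU. The failure of $\{0,1\}$ weights follows from monotonicity. The only bitwise operation needed is one output shift, and it can be omitted exactly when the domain has no rational point.

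The construction writes integers in unary and makes no attempt to economize on depth. It would be interesting to determine how much depth ternary weights require at this width.

## Appendix A. Full Proof of Lemma 3

By uniform continuity, choose $\rho>0$ such that $g(a)-g(x)<\epsilon$ whenever $a,x\in K$ and $\|x-a\|_2\le\rho$. Let $\lambda\ge 2\|g\|_K/\rho^2$. Considering $\|x-a\|_2\le\rho$ and $\|x-a\|_2>\rho$ separately gives
$$g(a)-\lambda\|x-a\|_2^2<g(x)+\epsilon\quad\text{for all }a,x\in K .$$
Put $G(x)=g(x)+\lambda\|x\|_2^2$. For each $a\in K$, the function
$$\ell_a(x)=g(a)-\lambda\|x-a\|_2^2+\lambda\|x\|_2^2 \tag{3}$$
is affine in $x$ and equals $G(a)$ at $a$. Hence
$$\ell_a<G+\epsilon\ \text{ on }K\qquad\text{and}\qquad \ell_a(a)>G(a)-\epsilon . \tag{4}$$
Since $K$ is compact, these strict inequalities survive a small perturbation of the coefficients. We may therefore make each $\ell_a$ dyadic. The relatively open sets $\{x\in K:\ell_a(x)>G(x)-\epsilon\}$ cover $K$. Choose a finite subcover, and let $F$ be the maximum of the corresponding $\ell_a$. Then $G-\epsilon<F<G+\epsilon$ on $K$. $\square$

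## Appendix B. Full Proof of Lemma 4

**Storing the input.** In Eq. (1), take $W_{\rm x}x=(x,0)\in\mathbb R^H$, $b_{\rm v}=1$ and $b_{\rm k}=b_{\rm q}=\mathbf 1\in\mathbb R^N$. Set $W_{\rm v},W_{\rm k},W_{\rm q},b_{\rm o}$ to zero. Then $z=(x,0)+NW_{\rm o}$, where $W_{\rm o}$ is a single column. The first hidden layer stores a vector $u$ as follows.

- If $D\le N$, take $W_{\rm o}=\mathbf 1$ and $u_i=\sigma(z_i)=x_i+N$ for $i\in[N]$.
- If $D>N$, take $W_{\rm o}=0$ and $u=(\sigma(x),\sigma(-x))$.

In both cases $u\ge0$, and every integer affine function of $x\in K$ is an integer affine function of $u$. The layer also contains $M+1$ accumulators $s_0,\dots,s_M$, all equal to $0$. Its width is $N+M+1$ in the first case and $2N+M+1$ in the second, so it is at most $N+M+D$.

**Computing the maxima.** Each later hidden layer replaces one accumulator $s$ by $\sigma(s\pm t)$, where $t$ is the constant $1$ or a coordinate of $u$. It copies all other neurons, which is possible because they are nonnegative. Such a layer is ternary.

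Write an integer affine function $\ell$ as a sum of terms $\pm t$, with repetitions and with all plus signs first. Spend one layer on each term. The additions are never clipped, and the subtractions satisfy
$$\sigma(\sigma(v)-t)=\sigma(v-t)\quad\text{for all }v\in\mathbb R,\ t\ge0 .$$
These layers therefore replace $s$ by $\sigma(s+\ell)$. Doing this for $-\ell$ and then for $\ell$ replaces $s\ge 0$ by
$$\sigma\big(\sigma(s-\ell)+\ell\big)=\max\{s,\ell\}.$$
Running through the affine functions of each $F_j$ gives $s_j=F_j$ for all $j$. The output layer returns $(s_j-s_0)_{j\in[M]}$, with $W_{\rm z}=0$. $\square$

## Appendix C. Finishing the Proof of Theorem 1 i)

Let $f=(f_1,\dots,f_M)\in\mathcal C(K,\mathbb R^M)$ and $\epsilon>0$, and put $f_0=0$. Apply Lemma 3, with a common $\lambda\ge0$, to the functions $f_j+\|f\|_K$ for $0\le j\le M$. This gives maxima $F_j$ within $\epsilon$ of
$$f_j+\|f\|_K+\lambda\|x\|_2^2 .$$
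These functions are nonnegative, so including $0$ in each maximum does not increase the error. Subtracting gives $|F_j-F_0-f_j|<2\epsilon$ on $K$.

Choose $k$ so that $2^k$ clears all denominators. Lemma 4 computes $(2^kF_j-2^kF_0)_{j\in[M]}$, and a shift by $k$ bits yields $(F_j-F_0)_{j\in[M]}$. $\square$

## Appendix D. Full Proof of Theorem 2

**Necessity.** Suppose $x\in K$ and $qx\in\mathbb Z^N$ for some $q\in\mathbb N^+$. By Eq. (1), all coordinates of $z$ lie in $q^{-3}\mathbb Z$. Integer affine maps and $\sigma$ preserve this property. Thus every block without a shift misses the constant $(2q^3)^{-1}\mathbf 1$ by at least $(2q^3)^{-1}$ at $x$.

**Sufficiency.** Suppose $K\cap\mathbb Q^N=\varnothing$. It suffices to satisfy Eq. (4) with integer affine functions for all large $\lambda$. The finite subcover of Appendix A and the argument of Appendix C then apply with $k=0$.

Each $a\in K$ has an irrational coordinate $a_i$, so $\mathbb Z+a_i\mathbb Z$ is dense in $\mathbb R$. Hence some integer affine function $e$ satisfies $\epsilon/2<e(a)<\epsilon$. This condition is open in $a$, so a finite set $E$ of such functions serves all of $K$. Put
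$$R=\sqrt N+\frac2\epsilon\max_{e\in E}\|\nabla e\|_2 ,$$
which does not depend on $\lambda$.

Choose $\rho>0$ such that $g(a)-g(x)+R\|x-a\|_2<\epsilon$ whenever $a,x\in K$ and $\|x-a\|_2\le\rho$. Let $\lambda\ge(2\|g\|_K+R\operatorname{diam}K)/\rho^2$. As in Appendix A, the functions in Eq. (3) satisfy
$$\ell_a(x)+R\|x-a\|_2<G(x)+\epsilon\quad\text{for all }a,x\in K. \tag{5}$$

Fix $a$ and a function $e\in E$ that serves it. Round the slopes of $\ell_a$ down to integers. Then choose an integer constant term so that the resulting function $\ell'$ satisfies $0\le\ell_a(a)-\ell'(a)<1$. Set
$$\tilde\ell=\ell'+me,\qquad m=\Big\lfloor\frac{\ell_a(a)-\ell'(a)}{e(a)}\Big\rfloor\in[0,2/\epsilon].$$
The function $\tilde\ell$ is integer, and
$$0\le\ell_a(a)-\tilde\ell(a)<\epsilon,\qquad \|\nabla\tilde\ell-\nabla\ell_a\|_2\le R .$$
Therefore $\tilde\ell(a)>G(a)-\epsilon$ and $\tilde\ell(x)\le\ell_a(x)+R\|x-a\|_2$. By Eq. (5), $\tilde\ell$ satisfies Eq. (4). $\square$

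## Appendix E. Full Proof of Proposition 5

(a) Every block is continuous on $\mathbb R^N$ and grows at most cubically. If $K$ is unbounded, no block is uniformly close to $e^{\|x\|_2}\mathbf 1$. If $K$ has a limit point $a\notin K$, no block is uniformly close to $\|x-a\|_2^{-1}\mathbf 1$.

(b) The alphabet is finite and the attention dimensions are bounded, so there are only finitely many maps $x\mapsto z$. By the Borsuk–Ulam theorem, a continuous map from the unit sphere of $\mathbb R^N$ to $\mathbb R^H$, with $H<N$, agrees at two antipodal points. Choose one such pair for each attention map, and a linear function $g$ that separates all of these finitely many pairs. Every block takes equal values on one of the pairs. Its distance from $g\mathbf 1$ is therefore at least half the smallest gap of $g$ over the pairs.

(c) Fix $x\in K$. Now $y\ge2^{-k}W_{\rm z}z$ coordinatewise, and $W_{\rm z}z$ has only finitely many possible values at $x$. The outputs at $x$ thus have a common lower bound, and a constant below it cannot be approximated. $\square$

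## Appendix F. Full Proof of Proposition 6

A shift only reduces the error, so take $k=0$. For each scalar quantity in the block, let $v$ and $\hat v$ be its values under $\theta$ and $\hat\theta$. Let $P_v(t)$ be its value when all inputs equal $D$ and all parameters equal $t\ge0$. This is a polynomial with nonnegative coefficients. We claim that
$$|\hat v|\le P_v(n)\qquad\text{and}\qquad|v-\hat v|\le P_v(n+\delta)-P_v(n).$$
Both bounds hold for inputs and parameters, and they are preserved by sums and by $\sigma$. They are preserved by products because
$$|vw-\hat v\hat w|\le|\hat v|\,|w-\hat w|+|\hat w|\,|v-\hat v|+|v-\hat v|\,|w-\hat w| .$$

The attention module has degree four in $t$, and each layer adds one. The polynomial $P$ of an output coordinate therefore has degree at most $L+4$. At $t=1$, each coordinate of $z$ is $\mathcal O(N_h)$, so the first layer and the residual term are $\mathcal O(HN_h)$. Each later layer multiplies this bound by at most $N_w+1$. Hence $P(1)=\mathcal O(HN_h)$, with a constant depending only on the stated quantities. Since $n+\delta\le2n$, the mean value theorem gives
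$$P(n+\delta)-P(n)\le(L+4)\,P(1)\,(2n)^{L+3}\,\delta .$$
Passing to the Euclidean norm costs a factor $\sqrt M$. $\square$
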